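# A short convergence proof, with a necessary correction, for a single-direction observer of position and velocity bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the theorem of Le Bras, Hamel, Mahony and Samson on the estimation of position and constant velocity bias from one persistently exciting direction. The theorem is false as stated, because a matrix that their observer inverts can become singular. Its conclusions are proved here for the original observer whenever the inverse of this matrix exists and stays bounded. They are also proved, under the original hypotheses alone, for a regularised observer that agrees with the original one away from singularities. Both results come from one elementary Lyapunov estimate used twice.

## I. Introduction

The position of a moving object can be recovered from its velocity and a single bearing, provided that the bearing keeps changing. Batista, Silvestre and Oliveira [1] treat this problem by state augmentation and linear filtering. Le Bras, Hamel, Mahony and Samson [2] handle a constant velocity bias with two projection filters linked by the inverse of an auxiliary matrix $M$. Hamel and Samson [3] later solved the same problem with a different, Riccati observer. Their analysis combines a lower bound on an observability Gramian with bounds on solutions of the Riccati equation.

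The main result of [2], Theorem 3.5 there, asserts global exponential convergence for every persistently exciting bearing. Its proof relies on a stability lemma from [4], on determinant and condition number estimates for $M$, and on a separate proof that a dual bearing is persistently exciting. The determinant estimate is incorrect. The matrix $M$ can become singular under the stated hypotheses, and the observer then ceases to be defined. The literal statement therefore cannot be proved. (This refers to the arXiv text [2]. The later chapter [5] has not been examined.)

The present note proves all three convergence claims of that theorem, for every dimension $n\ge2$, all positive gains and a persistently exciting bearing, in two settings:

- for the unmodified observer, when $M^{-1}$ exists and is bounded, which is the property that the proof in [2] uses;
- for a regularised observer, with no further assumption. It coincides with the unmodified one as long as $\|M^{-1}\|$ stays below a threshold, which may be chosen arbitrarily large.

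The simplification is that the equation defining $M$ already supplies a strict Lyapunov function for the second filter, namely $L|\xi|^2-2\xi^\top M\xi$ with $L$ large. Excitation of the dual bearing never has to be established, and no outside stability or observability theorem is needed.

Several ingredients are borrowed. Making a Lyapunov function strict by means of an integral of the exciting signal is Mazenc's method [6]. See [7, Sec. 6.2] and [8] for systems close to the first filter. Lemma 3.1 is a quadratic instance of the Matrosov-type constructions of [9]. The matrix $M$ is a filtered transformation of the kind used in adaptive observers [10], [11], and the cascade in Lemma 3.3 is that of Zhang [11], who takes excitation of the filtered regressor as a hypothesis. The regularisation is a standard least-squares device. What is added here is the use of $M$ itself in the Lyapunov function, together with the counterexample and the correction.

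Section II recalls the system and the observer. Section III contains the convergence proofs, Section IV gives the counterexample, and Section V concludes.

## II. Problem description

Consider, for $t\ge0$,

$$\dot x=v+a,\qquad y=\frac{x}{|x|},\tag{1}$$

where $x\in\mathbb R^n$ never vanishes, $n\ge 2$, and $v$ is locally integrable. The signals $v$ and $y$ are measured, and $a$ is an unknown constant. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\pi_y=I-yy^\top$. Thus $y$ is continuous and $\pi_yx=0$.

### A. Persistent excitation

**Definition 2.1.** The direction $y$ is *persistently exciting* if, for some $\delta,\mu>0$,

$$\int_t^{t+\delta}\pi_{y(\tau)}\,d\tau\ge\mu I\qquad\text{for all }t\ge0.\tag{2}$$

The theorem of [2] is stated under a condition on $\dot y$. The next lemma serves only to show that (2) covers that condition.

**Lemma 2.2.** *Suppose that $\dot y$ is bounded and uniformly continuous, and that there are $\delta,\nu>0$ with $\max_{[t,t+\delta]}|\dot y|\ge\nu$ for all $t\ge0$. Then (2) holds for some $\mu>0$.*

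*Proof.* See Appendix A. ∎

### B. The observer

Fix gains $k,k^\star>0$. The first stage of the observer of [2] is

$$\dot{\hat x}_1=v-k\pi_y\hat x_1,\qquad \dot M=I-k\pi_yM,\tag{3}$$

with $M(0)$ symmetric positive definite. The second stage is

$$\dot{\hat z}^\star=M^{-1}(v-M^{-1}\hat x_1)-k^\star\pi_{y^\star}\hat z^\star,\qquad y^\star=\frac{M^{-1}y}{|M^{-1}y|}.\tag{4}$$

The estimates are $\hat x=M\hat z^\star$ and $\hat a=\hat z^\star-M^{-1}\hat x_1$.

By (3), $\frac{d}{dt}(M^{-1}\hat x_1)=M^{-1}(v-M^{-1}\hat x_1)$. Hence, while $M$ is invertible, (4) is equivalent to

$$\dot{\hat a}=-k^\star K\hat x,\qquad \hat x=\hat x_1+M\hat a,\tag{5}$$

with $K$ equal to

$$K_0:=\pi_{y^\star}M^{-1}.$$

The virtual error, the bias error and the position error are

$$\tilde x_z=x-\hat x_1-Ma,\qquad \tilde a=a-\hat a,\qquad \tilde x=x-\hat x=\tilde x_z+M\tilde a.\tag{6}$$

They *converge globally exponentially* if there are $C,\lambda>0$, independent of the initial errors, such that

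$$|\tilde x_z(t)|+|\tilde a(t)|+|\tilde x(t)|\le Ce^{-\lambda t}\big(|\tilde x_z(0)|+|\tilde a(0)|\big)\qquad(t\ge0).$$

## III. Observer design and convergence

The following estimate is applied once to each stage.

**Lemma 3.1.** *Let $P(t)$ be continuous and symmetric, with $0\le P\le pI$. Suppose that there are a $C^1$ matrix function $S(t)$, not necessarily symmetric, and constants $s,c>0$ such that $\|S\|\le s$ and*

$$\xi^\top\dot S\xi\ge|\xi|^2-c\,\xi^\top P\xi\qquad\text{for all }\xi\text{ and }t.\tag{7}$$

*Then the transition matrix of $\dot\xi=-P\xi$ satisfies $\|\Phi(t,\tau)\|\le\sqrt3\,e^{-\gamma(t-\tau)}$ for $t\ge\tau$, where $\gamma>0$ depends only on $p,s,c$.*

*Proof.* Put $L=\max(2s,\ c/2+s^2p)$ and $V=L|\xi|^2-\xi^\top S\xi$, so that $\frac L2|\xi|^2\le V\le\frac{3L}2|\xi|^2$. Along solutions,

$$\dot V\le-(2L-c)\,\xi^\top P\xi-|\xi|^2+2s|\xi||P\xi|.$$

Since $|P\xi|^2\le p\,\xi^\top P\xi$, the last term is at most $\frac12|\xi|^2+2s^2p\,\xi^\top P\xi$. Therefore $\dot V\le-\frac12|\xi|^2\le-V/(3L)$, and the claim holds with $\gamma=1/(6L)$. ∎

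For the first stage, $S$ is built from the excitation condition.

**Lemma 3.2.** *If $y$ is persistently exciting, there are $\gamma,m>0$ such that $|\tilde x_z(t)|\le\sqrt3\,e^{-\gamma t}|\tilde x_z(0)|$ and $\|M(t)\|\le m$ for all $t\ge0$.*

*Proof.* The matrix

$$S(t)=\frac1\mu\int_t^{t+\delta}(t+\delta-\tau)\,\pi_{y(\tau)}\,d\tau$$

has norm at most $\delta^2/(2\mu)$, and (2) gives $\dot S\ge I-\frac\delta\mu\pi_y$. So Lemma 3.1 applies to $P=k\pi_y$. From (1), (3) and $\pi_yx=0$ one gets $\dot{\tilde x}_z=-k\pi_y\tilde x_z$, which proves the first bound. The second follows, with $m=\sqrt3(\|M(0)\|+1/\gamma)$, from

$$M(t)=\Phi(t,0)M(0)+\int_0^t\Phi(t,\tau)\,d\tau.\qquad∎$$

For the second stage, one takes $S=2M$. Set

$$G=M^\top\pi_yM,\qquad\text{so that}\quad \xi^\top G\xi=|\pi_yM\xi|^2\quad\text{and}\quad 0\le G\le m^2I.$$

**Lemma 3.3.** *Let $y$ be persistently exciting. Let $K(t)$ be continuous and bounded, with $Ky=0$, $KM$ symmetric, and $KM\ge\eta G$ for a constant $\eta>0$. Then the errors of the observer (3), (5) converge globally exponentially.*

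*Proof.* Since $Kx=0$, equations (5) and (6) give

$$\dot{\tilde a}=-k^\star K\tilde x=-P\tilde a-k^\star K\tilde x_z,\qquad P:=k^\star KM.\tag{8}$$

By (3), for every $\xi$,

$$2\xi^\top\dot M\xi=2|\xi|^2-2k\,\xi^\top\pi_yM\xi\ \ge\ |\xi|^2-k^2|\pi_yM\xi|^2\ \ge\ |\xi|^2-\frac{k^2}{\eta k^\star}\,\xi^\top P\xi.$$

Thus Lemma 3.1 applies with $S=2M$. Let $\gamma^\star$ be the resulting rate. Variation of constants in (8) and Lemma 3.2 yield

$$|\tilde a(t)|\le\sqrt3\,e^{-\gamma^\star t}|\tilde a(0)|+3k^\star\sup\|K\|\;t\,e^{-\min(\gamma,\gamma^\star)t}\,|\tilde x_z(0)|.$$

Finally, $|\tilde x|\le|\tilde x_z|+m|\tilde a|$. ∎

The first theorem concerns the observer of [2] without modification.

**Theorem 3.4.** *Let $y$ be persistently exciting and $k,k^\star>0$. If $M^{-1}$ exists and is bounded on $[0,\infty)$, then the errors $\tilde x_z,\tilde x,\tilde a$ of the observer (3), (4) converge globally exponentially.*

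*Proof.* The gain $K_0$ is continuous and bounded, $K_0y=0$, and $K_0M=\pi_{y^\star}$. Since $My^\star$ is parallel to $y$, one has $Gy^\star=0$. Hence $G=\pi_{y^\star}G\pi_{y^\star}\le m^2\pi_{y^\star}$, and Lemma 3.3 applies with $\eta=1/m^2$. ∎

Section IV shows that the assumption on $M^{-1}$ does not follow from the others. It can be removed by capping the gain. Given $\varepsilon>0$, let $G_\varepsilon$ be obtained from $G$ by replacing each eigenvalue $g$ with $\max(g,\varepsilon^2)$ and keeping the eigenvectors. Define

$$K_\varepsilon=G_\varepsilon^{-1}M^\top\pi_y.$$

This gain is computed from $M$ and $y$ alone, and is defined for every $M$.

**Theorem 3.5.** *Let $y$ be persistently exciting and $k,k^\star,\varepsilon>0$. The observer (3), (5) with $K=K_\varepsilon$ is defined for all $t\ge0$, and its errors $\tilde x_z,\tilde x,\tilde a$ converge globally exponentially. Moreover, $K_\varepsilon=K_0$ at every instant at which $M$ is invertible with $\|M^{-1}\|\le1/\varepsilon$.*

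*Proof.* The gain $K_\varepsilon$ is continuous, has norm at most $m/\varepsilon^2$, and annihilates $y$. In particular, the linear equation (5) has global solutions. The symmetric matrix $K_\varepsilon M=G_\varepsilon^{-1}G$ has the eigenvectors of $G$, with eigenvalues $g/\max(g,\varepsilon^2)$. So Lemma 3.3 applies with $\eta=1/\max(m^2,\varepsilon^2)$.

Now suppose that $\|M^{-1}\|\le1/\varepsilon$. For $\xi\perp y^\star$ one has $\xi=K_0M\xi=K_0\pi_yM\xi$, whence $\xi^\top G\xi\ge\varepsilon^2|\xi|^2$. Together with $Gy^\star=0$, this gives $G_\varepsilon^{-1}G=\pi_{y^\star}$. Thus $K_\varepsilon M=K_0M$, and $K_\varepsilon=K_0$. ∎

**Remark 3.6.** The matrix $K_0M=\pi_{y^\star}$ is bounded whenever it is defined, so Theorem 3.4 uses the bound on $M^{-1}$ only for the last term of (8). The same proof therefore works if $M$ stays invertible and $\|M^{-1}(t)\|=O(e^{\beta t})$ with $\beta<\gamma$. Nothing is claimed about the unmodified observer when the inverse exists but grows faster.

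## IV. Counterexample

Take $n=2$, $k=2$, $a=0$, and uniform motion on the unit circle:

$$x=y=(\cos t,\ \sin t)^\top,\qquad v=w:=(-\sin t,\ \cos t)^\top.$$

The motion is smooth and periodic with $|\dot y|=1$, so it meets every hypothesis of [2]. Here $\dot y=w$, $\dot w=-y$ and $\pi_y=ww^\top$. For a parameter $\ell\ge0$, put

$$u=e^{-t}\big((1+t)y-tw\big),\qquad q=(\ell,\ 1)^\top.$$

Differentiation gives

$$\dot u=2te^{-t}w=-2\pi_yu,\qquad \frac d{dt}(I-yw^\top)=yy^\top-ww^\top=I-2\pi_y(I-yw^\top).$$

Consequently

$$M=I-yw^\top+uq^\top$$

solves (3), with the admissible initial value $M(0)=\operatorname{diag}(1+\ell,\,1)$. The matrix $I-yw^\top$ has determinant $1$ and inverse $I+yw^\top$, so

$$\det M(t)=1+q^\top(I+yw^\top)u=1+e^{-t}q^\top(y-tw).\tag{9}$$

For $\ell=29$, that is $M(0)=\operatorname{diag}(30,1)$,

$$\det M(\pi)=1-(29-\pi)e^{-\pi}<0.$$

Hence $M$ is singular at some time in $(0,\pi)$, and (4) is undefined there. This contradicts Lemma 3.3 and Theorem 3.5 of [2].

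The faulty step is in Appendix B of [2]. It uses $\frac d{dt}\det M\ge-k(n-1)\det M$, which requires $\operatorname{tr}M^{-1}\ge0$ while $\det M>0$. But $M$ does not remain symmetric, so its eigenvalues can leave the right half-plane without passing through zero.

The same example shows that the hypothesis of Theorem 3.4 can hold. For $\ell=0$, (9) gives

$$\det M=1+e^{-t}(\sin t-t\cos t)\ge1-\tfrac12t^2e^{-t}\ge1-2e^{-2}>0.$$

Since $M$ is bounded, so is $M^{-1}$.

**Remark 4.1.** Implementing the observer in the form (5) does not remove the failure. In the example, $K_0=rw^\top/|r|^2$ with $r=M^\top w=w-te^{-t}q$, and this formula extends $K_0$ to all times at which $r\ne0$. If $\hat x_1(0)=0$, then $\hat x_1=y-u$ and (5) becomes

$$\dot{\hat a}=-k^\star\frac{r}{|r|^2}\big(r^\top\hat a+te^{-t}\big).$$

Choose $t_0\in(3\pi/2,2\pi)$ with $\cos t_0=t_0e^{-t_0}$, and take $\ell=-\tan t_0>0$. Then $r(t_0)=0$ and $y(t_0)^\top\dot r(t_0)=-1$. A solution bounded as $t\uparrow t_0$ would satisfy $\dot{\hat a}=b/(t-t_0)+O(1)$ with $b\neq0$, and integration contradicts boundedness. So the bias estimate itself becomes unbounded in finite time.

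Nor does any choice of gain or initial matrix avoid singularities for all admissible motions.

**Lemma 4.2.** *For every $n\ge2$, $k>0$ and symmetric positive definite $M(0)$, there is a smooth periodic motion on the unit sphere, satisfying the hypotheses of Lemma 2.2, along which $M$ becomes singular.*

*Proof.* See Appendix B. ∎

## V. Concluding remarks

Under persistent excitation the first filter is exponentially stable, which makes $M$ bounded. A bounded solution of $\dot M=I-k\pi_yM$ then provides a Lyapunov function for the second filter. This proves the conclusions of [2] for the original observer when $M^{-1}$ exists and is bounded, and for the capped observer under persistent excitation alone. It would be useful to know whether restricting the bearing to a camera's field of view, with a suitable $M(0)$, makes the cap unnecessary.

## Appendix

### A. Proof of Lemma 2.2

If (2) fails for every $\mu>0$, there are times $t_j$ and unit vectors $b_j$ with

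$$\int_0^\delta|\pi_{y(t_j+\tau)}b_j|^2\,d\tau\to0.$$

By the Arzelà–Ascoli theorem, along a subsequence, $y(t_j+\cdot)\to\bar y$ in $C^1([0,\delta])$ and $b_j\to b$. Then $\pi_{\bar y}b\equiv0$. The continuous function $\bar y$ thus takes values in $\{b,-b\}$ and is constant. This contradicts $\max|\dot{\bar y}|\ge\nu$. ∎

### B. Proof of Lemma 4.2

If $(y,M)$ satisfies the matrix equation in (3) with gain $2$, then $\big(y(kt/2),\ \frac2kM(kt/2)\big)$ satisfies it with gain $k$. It therefore suffices to treat $k=2$.

Let $e_1,\dots,e_n$ be the standard basis and $y=\cos\theta\,e_1+\sin\theta\,e_2$. For $\theta(t)=t$ on $[0,\pi]$, the solution of $\dot\xi=-2\pi_y\xi$ starting at $e_1$ is the vector $u$ of Section IV. Its first coordinate at time $\pi$ is $-(1+\pi)e^{-\pi}$. By continuous dependence, this coordinate remains negative for a uniformly close smooth function $\theta$ that goes from $0$ to $\pi$ and is constant near both endpoints. Fix such a half-turn, and call the coordinate $-\rho<0$.

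While $y=\pm e_1$, the rows of $M$ obey $\dot M_1=e_1^\top$ and $\dot M_j=e_j^\top-2M_j$ for $j\ge2$. For large $T$, perform three phases.

1. Hold $y=e_1$ for a time $T$. Then $M=Te_1e_1^\top+O(1)$.
2. Make the fixed half-turn. Then $M_1=-\rho Te_1^\top+O(1)$, and the other rows are $O(T)$.
3. Hold $y=-e_1$ for a time $\sqrt T$. Then $M_1=-\rho Te_1^\top+O(\sqrt T)$, and $M_j=\frac12e_j^\top+O(Te^{-2\sqrt T})$ for $j\ge2$.

At the end of the third phase, $T^{-1}\det M\to-2^{1-n}\rho$ as $T\to\infty$. For large $T$, the determinant has therefore changed sign. Extend $y$ to a smooth periodic motion, and set $x=y$, $v=\dot y$, $a=0$. Being smooth, periodic and nonconstant, $y$ satisfies the hypotheses of Lemma 2.2. ∎

## References

[1] P. Batista, C. Silvestre and P. Oliveira, "Globally exponentially stable filters for source localization and navigation aided by direction measurements," *Systems & Control Letters*, vol. 62, 2013.

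[2] F. Le Bras, T. Hamel, R. Mahony and C. Samson, "Observer design for position and velocity bias estimation from a single direction output," arXiv:1503.07680, 2015.

[3] T. Hamel and C. Samson, "Riccati observers for position and velocity bias estimation from either direction or range measurements," arXiv:1606.07735, 2016.

[4] A. Loría and E. Panteley, "Uniform exponential stability of linear time-varying systems: revisited," *Systems & Control Letters*, vol. 47, no. 1, pp. 13–24, 2002.

[5] F. Le Bras, T. Hamel, R. Mahony and C. Samson, "Observers for position estimation using bearing and biased velocity information," in *Sensing and Control for Autonomous Vehicles*, Springer, 2017.

[6] F. Mazenc, "Strict Lyapunov functions for time-varying systems," *Automatica*, vol. 39, 2003.

[7] F. Mazenc, M. Malisoff and M. S. de Queiroz, "Further results on strict Lyapunov functions for rapidly time-varying nonlinear systems," arXiv:math/0601658, 2006.

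[8] M. Maghenem and A. Loría, "Strict Lyapunov functions for time-varying systems with persistency of excitation," *Automatica*, vol. 78, 2017.

[9] F. Mazenc and D. Nešić, "Lyapunov functions for time-varying systems satisfying generalized conditions of Matrosov theorem," *Mathematics of Control, Signals, and Systems*, vol. 19, 2007.

[10] R. Marino and P. Tomei, "Global adaptive observers for nonlinear systems via filtered transformations," *IEEE Transactions on Automatic Control*, vol. 37, no. 8, pp. 1239–1245, 1992.

[11] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Transactions on Automatic Control*, vol. 47, no. 3, pp. 525–529, 2002.
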